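# A SHARP CORRELATION THRESHOLD FOR STOCHASTIC DIFFERENTIAL GAMES WITH GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear game of Bayraktar and Poor, with power utilities and Wick integrals of square integrable adapted strategies, is considered for an arbitrary mean-square continuous Gaussian modulator. Let $\rho$ be the largest correlation between past and future increments once their common part is removed. If $\rho<1/\sqrt2$ and the players have the same terminal risk aversion, then a Nash equilibrium exists for every Cameron–Martin drift. The constant cannot be improved, and smoothness is no substitute for the condition. There is a modulator with $C^\infty$ paths and $\rho=1/\sqrt2$ for which Girsanov's theorem removes a constant drift, yet the game with terminal pay-offs has no equilibrium. It is also shown that the adapted Wick representation holds for all square integrable random variables if and only if $\rho=0$. For fractional Brownian motion with $1/2<H<3/4$, the norm of this representation on the $n$th chaos is $(\sin\pi H)^{-n}$ up to polynomial factors.

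**1. Introduction.** Bayraktar and Poor [3] studied a game in which $N$ players with power utilities control a common state,

$$dX_t=rX_t\,dt-\sum_{i=1}^N a_i(t)u_i(t)\,dt+\sum_{i=1}^N v_i(t)\,\big(dm(t)+dG_t\big).\tag{1.1}$$

The stochastic integral is of Wick type. They found explicit Nash equilibria when $m(t)=Ct$ and the modulator $G$ is a fractional Brownian motion (fBm) with Hurst parameter $H>1/2$. In their Section 5 they sketched an extension to all sufficiently regular Gaussian modulators. It relies on Girsanov's theorem and on an adapted integral representation, which they quote from Huang and Cambanis [10]. The purpose of this paper is to find out how far the extension goes.

No amount of differentiability of $G$ turns out to be enough. What does suffice is a bound on the correlation $\rho(G)$ between the past and the future of the noise, defined in (2.1). For players with equal terminal risk aversion we construct an equilibrium whenever $\rho(G)<1/\sqrt2$ and $m$ is a Cameron–Martin drift. At $\rho(G)=1/\sqrt2$ we construct a $C^\infty$ modulator for which the game with $m(t)=Ct$ and terminal pay-offs has no equilibrium. Throughout, strategies are square integrable in the sense of [3, Section 5].

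It is known that the representation theorem needs qualification. Bender and Elliott [4] showed that the quasi-conditional expectation in the fractional Clark–Ocone formula does not behave on $L^2$ like a conditional expectation. The closest work is that of Bender and Viitasaari [5]. They assume that the past and future increments span complementary subspaces. They prove that, unless $G$ is a martingale, some square integrable terminal value admits no solution of the linear backward equation, even with extended integrals. This does not decide whether an equilibrium exists, because the terminal values needed in the game are Wick exponentials, which lie in the domain of their quasi-conditional expectation. A different obstruction was found by Cheridito and Nualart [6]: an fBm with $H\le1/4$ is not a square integrable integrand for itself. The same index bounds the construction of Lévy area by Coutin and Qian [7]. Our example carries the obstruction of [6] over to a smooth process.

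The main new ingredient is the positive result, which assumes no stationarity, no kernel representation and no Hölder or variation bound on the covariance. Following the idea of Helson and Szegő [9], we turn the correlation bound into a causal approximation of the identity, here by means of Arveson's distance formula [2]. We then show that passing to the tensor square at most doubles the angle $\arcsin\rho$. The threshold is reached when the doubled angle is $\pi/2$.

Section 2 defines the game and states the main theorem. Section 3 develops the representation theory, and Section 4 contains the proof of the main theorem, including the example. Section 5 gives a lower bound for the representation and characterizes the modulators for which it holds on all of $L^2$. Two computations for fBm are left to the Appendix.

**2. Nash Equilibrium in a Linear Game with a Gaussian Modulator.** A *modulator* is a centered, mean-square continuous Gaussian process $(G_t)_{0\le t\le T}$, not identically zero, with $G_0=0$. It is defined on $(\Omega,\mathcal F_T,\mu)$, where $(\mathcal F_t)$ is its completed natural filtration. Let $\mathcal H$ be its closed linear span in $L^2(\mu)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Put

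$$\mathcal H_t^-=\overline{\operatorname{span}}\{G_s:s\le t\},\qquad \mathcal H_t^+=\overline{\operatorname{span}}\{G_s-G_t:s\ge t\}.$$

Let $M_t$ and $Q_t$ be the orthogonal projections onto $\mathcal H_t^-$ and $\mathcal H\ominus\mathcal H_t^+$, respectively. Both families increase from $0$ to $I$. Define

$$\rho=\rho(G)=\sup_{0\le t\le T}\|(I-M_t)Q_t\|.\tag{2.1}$$

The Friedrichs angle between two subspaces equals that between their orthogonal complements [8], and here the complements have trivial intersection. Hence the norm in (2.1) is the largest correlation between elements of $\mathcal H_t^-$ and $\mathcal H_t^+$ that are orthogonal to $\mathcal H_t^-\cap\mathcal H_t^+$.

In particular, $\rho=0$ is a Markov property of the noise: past and future increments are conditionally independent given their common part. It holds for processes with independent increments, for integrated Brownian motion and for mean-square analytic processes. For fBm, $\rho\le|\cos\pi H|$ by Lemma 7.1.

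The integrand $F1_{(s,t]}$ is identified with $F\otimes(G_t-G_s)\in L^2(\mu)\otimes\mathcal H$. The space $\mathcal A$ of *adapted integrands* is the closed span of those for which $F$ is $\mathcal F_s$-measurable. Equivalently,

$$\mathcal A=\overline{\operatorname{span}}\ \bigcup_t L^2(\mathcal F_t)\otimes\mathcal H_t^+ .\tag{2.2}$$

As in [3, Section 5], integrands may be generalized processes. We write $\delta$ for the Wick (Skorokhod) integral.

A Cameron–Martin drift is a function $m(t)=\langle h,G_t\rangle$ with $h\in\mathcal H$. Put

$$\frac{d\hat\mu}{d\mu}=\eta_T=\exp\big(-h-\tfrac12|h|^2\big),\qquad \eta_t=E_\mu\{\eta_T\,|\,\mathcal F_t\}.$$

Under $\hat\mu$, the process $\hat G=G+m$ has the law that $G$ has under $\mu$. A hat will denote the corresponding object for $(\hat G,\hat\mu)$.

Fix $x>0$, $r\in\mathbb R$, $b_i>0$, $c_i\ge0$, $\gamma_i,\gamma_i'\in(0,1)$ and continuous functions $a_i>0$. In the notation of [3], $a_i=-\alpha_i$; this is the sign that makes $u_i$ costly.

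An admissible strategy of player $i$ is a pair $(u_i,\psi_i)$. Here $u_i\ge0$ is measurable and adapted with $E_{\hat\mu}\int_0^Tu_i\,dt<\infty$, and $\psi_i\in\hat{\mathcal A}\cap\operatorname{Dom}\hat\delta$ stands for $e^{-rt}v_i(t)$. Only the terminal state enters the pay-offs, and we define it by the integrated form of (1.1), as in [3, (4.6)]:

$$e^{-rT}X_T=x-\sum_{i=1}^N\int_0^Te^{-rt}a_i(t)u_i(t)\,dt+\sum_{i=1}^N\hat\delta(\psi_i).\tag{2.3}$$

If $X_T\ge0$ a.s., the pay-offs are

$$J_i=E_\mu\left\{\int_0^T\frac{c_iu_i(t)^{\gamma_i}}{\gamma_i}\,dt+\frac{b_iX_T^{\gamma_i'}}{\gamma_i'}\right\}.\tag{2.4}$$

They are finite by Hölder's inequality. Otherwise we set $J_i=-\infty$.

DEFINITION 2.1. *A Nash equilibrium is a profile of admissible strategies with $X_T\ge0$ a.s. such that no player can increase its pay-off by changing only its own strategy.*

THEOREM 2.2.

*(i) Let $\rho(G)<1/\sqrt2$ and $h\in\mathcal H$. If $\gamma_1'=\dots=\gamma_N'=\gamma'$, then there is a Nash equilibrium with*

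$$X_T^e=\left(\frac{e^{rT}}{\lambda\eta_T}\right)^{\frac1{1-\gamma'}},\qquad u_i^e(t)=\left(\frac{c_ie^{rt}}{\lambda b_ia_i(t)\eta_t}\right)^{\frac1{1-\gamma_i}},\tag{2.5}$$

*where $\lambda>0$ is the unique solution of*

$$E_{\hat\mu}\left\{e^{-rT}X_T^e+\sum_{i=1}^N\int_0^Te^{-rt}a_i(t)u_i^e(t)\,dt\right\}=x.\tag{2.6}$$

*When $c_1=\dots=c_N=0$ and $h\ne0$, equality of the $\gamma_i'$ is also necessary for an equilibrium to exist.*

*(ii) For every $C\ne0$ there are a modulator $G$ and an $h\in\mathcal H$ with the following properties. The paths and the covariance of $G$ are $C^\infty$, $\rho(G)=1/\sqrt2$, and $m(t)=Ct$. The game with $c_1=\dots=c_N=0$ has no Nash equilibrium, for any $N\ge1$ and any values of the other parameters.*

*Remark*: Part (i) covers every Cameron–Martin drift for fBm with $1/4<H<3/4$. By Lemma 7.1 and the Cauchy–Schwarz inequality, it also covers finite sums of independent such processes. Part (ii) shows that $1/\sqrt2$ is the best constant valid for all modulators. A particular game may have an equilibrium above it; [3] treats fBm with constant drift for all $H>1/2$.

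**3. Wick Calculus and the Angle between Past and Future.** We use the following standard facts [12]. The multiple integral $I_n:\mathcal H^{\otimes n}\to L^2(\mu)$ satisfies

$$I_n(g)=I_n(\operatorname{sym}g),\qquad \|I_n(g)\|^2=n!\,|\operatorname{sym}g|^2,\qquad E\{I_n(g)\,|\,\mathcal F_t\}=I_n(M_t^{\otimes n}g).$$

The Wick exponential of $g\in\mathcal H$ is $\mathcal E(g)=\exp(g-\frac12|g|^2)=\sum_n I_n(g^{\otimes n})/n!$. The operator $\delta$ is the adjoint of the Malliavin derivative. It is closed, its values have mean zero, and it acts on each chaos separately by

$$\delta\big((I_{n-1}\otimes I)g\big)=I_n(g).\tag{3.1}$$

Call $F\in L^2(\mu)$ *representable* if $F=E\{F\}+\delta(\psi)$ for some $\psi\in\mathcal A\cap\operatorname{Dom}\delta$. Let $\kappa_n\in[0,\infty]$ be the least constant such that every $F$ in the $n$th chaos has a representation with $\|\psi\|\le\kappa_n\|F\|$. Deterministic integrands give $\kappa_1\le1$. Since $\delta$ is closed, a variable $F$ with chaos components $F_n$ is representable whenever

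$$\sum_{n\ge1}\kappa_n\|F_n\|<\infty.\tag{3.2}$$

Throughout this section $\rho=\sin\theta$ with $0\le\theta<\pi/4$.

LEMMA 3.1. *There is an operator $S$ on $\mathcal H$ such that $\|I-S\|\le\rho$ and $SQ_t\mathcal H\subset\mathcal H_t^-$ for all $t$.*

*Proof:* Arveson's formula [2] concerns a chain $\mathcal N$ of orthogonal projections on a complex Hilbert space. It says that the distance from a bounded operator $A$ to the algebra of operators leaving all their ranges invariant is $\sup_{P\in\mathcal N}\|(I-P)AP\|$. The distance is attained, because the algebra is weakly closed.

Apply this on the complexification of $\mathcal H\oplus\mathcal H$, with the chain $Q_t\oplus M_t$ and $A(y,z)=(0,y)$. The supremum is $\rho$. The lower left block $S$ of a nearest operator satisfies $\|I-S\|\le\rho$ and $(I-M_t)SQ_t=0$. Averaging $S$ with its complex conjugate makes it real. $\square$

The next lemma is the doubling of the angle.

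LEMMA 3.2. *With $c=\cos2\theta/\cos^2\theta$, we have $\|I-c\,S^*\otimes S\|\le\sin2\theta$.*

*Proof:* We may assume $\rho>0$. Andô's inequality [1] bounds a polynomial in two commuting contractions by its supremum on the bidisc. Apply it to $\rho^{-1}(I-S^*)\otimes I$ and $I\otimes\rho^{-1}(I-S)$. It then suffices to prove that $|1-czw|\le\sin2\theta$ for complex numbers with $|1-z|,|1-w|\le\sin\theta$.

For $0<\varphi<\pi/2$, expanding the square shows that

$$|1-e^{\alpha+i\beta}\cos\varphi|\le\sin\varphi\iff\cos\beta\ge\cos\varphi\cosh\alpha.\tag{3.3}$$

The points $(\alpha,\beta)$ with $|\beta|<\pi/2$ that satisfy (3.3) for $\varphi=\theta$ form a convex set. The numbers $z$ and $w$ correspond to two points of this set; let $(\alpha,\beta)$ be their midpoint. Then $czw=e^{2\alpha+2i\beta}\cos2\theta$, and

$$\cos2\beta-\cos2\theta\cosh2\alpha\ \ge\ 2\cos^2\theta\cosh^2\alpha-1-\cos2\theta\cosh2\alpha=2\sin^2\theta\sinh^2\alpha\ge0.$$

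Now use (3.3) with $\varphi=2\theta$. $\square$

Since $\rho<1$, the operator $S$ is invertible, and so is $Q_tSQ_t$ on $Q_t\mathcal H$. Hence

$$P_t=S(Q_tSQ_t)^{-1}Q_t$$

is an idempotent with range $SQ_t\mathcal H\subset\mathcal H_t^-$ and kernel $\mathcal H_t^+$. The ranges increase and the kernels decrease, so $P_sP_t=P_{s\wedge t}$. Also $P_0=0$ and $P_T=I$. For a partition $0=t_0<\dots<t_k=T$, put

$$\Delta_i=P_{t_i}-P_{t_{i-1}},\qquad \Pi=\sum_{i\le j}\Delta_i\otimes\Delta_j .$$

LEMMA 3.3. *For every partition, $\|\Pi\|$ and $\|I-\Pi\|$ are at most $1/\cos2\theta=(1-2\rho^2)^{-1}$.*

*Proof:* Let $U$ be the orthogonal sum of the spaces $(Q_{t_i}-Q_{t_{i-1}})\mathcal H\otimes(Q_{t_j}-Q_{t_{j-1}})\mathcal H$ over $i\le j$. The idempotent $\Pi$ has

$$\operatorname{ran}\Pi=\sum_i\operatorname{ran}P_{t_i}\otimes\ker P_{t_{i-1}}=(S\otimes I)U,$$

$$\ker\Pi=\sum_j\ker P_{t_j}\otimes\operatorname{ran}P_{t_j}=(I\otimes S)U^\perp .$$

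Take $y\in\ker\Pi^*$ and $z\in\operatorname{ran}\Pi^*$. Then $(S^*\otimes I)y\in U^\perp$ and $(I\otimes S^*)z\in U$, so $\langle(S^*\otimes S)y,z\rangle=0$. By Lemma 3.2,

$$|\langle y,z\rangle|=|\langle(I-cS^*\otimes S)y,z\rangle|\le\sin2\theta\,|y|\,|z|.$$

Consequently $|y+z|\ge\cos2\theta\,\max(|y|,|z|)$, which bounds $\Pi^*$ and $I-\Pi^*$. $\square$

To pass to the limit over partitions we need a criterion for adaptedness. Fix $n\ge2$ and write $L_t=Q_t^{\otimes(n-1)}$. A time is called dyadic if it is a dyadic rational multiple of $T$.

LEMMA 3.4. *Suppose $y\in\mathcal H^{\otimes n}$ satisfies*

$$\big((I-L_t)\otimes Q_t\big)y=0\tag{3.4}$$

*for all dyadic $t$, and let $g=(S^{\otimes(n-1)}\otimes I)y$. Then $(I_{n-1}\otimes I)g\in\mathcal A$.*

*Proof:* By mean-square continuity, $Q_t$ is strongly right-continuous and $M_t$ is strongly left-continuous. Thus $L_t$ and $Q_t$ define spectral measures on $(0,T]$, and their tensor product is a spectral measure on $(0,T]^2$. By (3.4), $y$ is carried by $\{(s,u):s\le u\}$.

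The set $\{s<u\}$ is a countable union of rectangles $(0,t]\times(t,T]$. On the diagonal the spectral measure is purely atomic, since for an elementary tensor it gives a product measure. Hence $y$ is an orthogonal sum of vectors, each lying in

$$L_t\mathcal H^{\otimes(n-1)}\otimes\mathcal H_t^+\qquad\text{or}\qquad L_t\mathcal H^{\otimes(n-1)}\otimes(Q_t-Q_{t-})\mathcal H$$

for some $t$. The operator $S^{\otimes(n-1)}$ maps the first factor into $(\mathcal H_t^-)^{\otimes(n-1)}$. For a vector of the first kind, the resulting integrand is adapted by (2.2).

For the second kind, note that $(Q_t-Q_{t-})\mathcal H\subset\mathcal H_s^+$ for every $s<t$. Applying $M_s^{\otimes(n-1)}\otimes I$ to the image therefore gives an adapted integrand. Let $s\uparrow t$ and use that $\mathcal A$ is closed. $\square$

THEOREM 3.5. *If $\rho<1/\sqrt2$, then $\kappa_n\le\sqrt n\,(1-2\rho^2)^{-(n-1)}$ for all $n\ge1$. If $\rho=0$, then every $F\in L^2(\mu)$ is representable.*

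*Proof:* Let $n\ge2$, let $f\in\mathcal H^{\otimes n}$ be symmetric, and fix a partition. For $\mathbf i=(i_1,\dots,i_n)$ put $\Delta_{\mathbf i}=\Delta_{i_1}\otimes\dots\otimes\Delta_{i_n}$. Let $W_j$ be the sum of the $\Delta_{\mathbf i}$ for which the last maximal entry of $\mathbf i$ is in position $j$. If $\Pi_{lj}$ denotes $\Pi$ acting on factors $l$ and $j$, in that order, then

$$\sum_{j=1}^nW_j=I,\qquad W_j=\prod_{l<j}\Pi_{lj}\prod_{l>j}(I-\Pi_{jl}).$$

Let $\sigma_j$ move the $j$th factor to the last place, and set $g=\sum_j\sigma_jW_jf$. By Lemma 3.3,

$$\operatorname{sym}g=f,\qquad |g|\le n(1-2\rho^2)^{-(n-1)}|f|.\tag{3.5}$$

Moreover $g\in\sum_i(SQ_{t_i}\mathcal H)^{\otimes(n-1)}\otimes\mathcal H^+_{t_{i-1}}$. Hence $y=(S^{\otimes(n-1)}\otimes I)^{-1}g$ satisfies (3.4) at every partition point $t$. Indeed, its $i$th summand is annihilated by $I-L_t$ if $t\ge t_i$, and by $Q_t$ if $t\le t_{i-1}$.

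Take a weak limit point of $g$ along the dyadic partitions. It satisfies (3.5) and the hypothesis of Lemma 3.4. So $\psi=(I_{n-1}\otimes I)g$ is adapted, $\delta(\psi)=I_n(f)$, and $\|\psi\|^2\le(n-1)!\,|g|^2$. This proves the bound on $\kappa_n$.

If $\rho=0$, then $S=I$ and the $\Delta_{\mathbf i}$ are orthogonal projections. Let $w(\mathbf i)$ be the reciprocal of the number of maximal entries of $\mathbf i$ when $i_n$ is maximal, and $0$ otherwise. Put $W=\sum w(\mathbf i)\Delta_{\mathbf i}$ and use $g=nWf$ instead. The symmetry of $f$ gives $\operatorname{sym}g=f$ and $\langle Wf,f\rangle=|f|^2/n$. Since $0\le W\le I$, we get $|g|^2\le n|f|^2$. The same passage to the limit yields $\|\psi\|\le\|I_n(f)\|$. The integrands for different $n$ are orthogonal, so they can be summed for any $F\in L^2(\mu)$. $\square$

**4. Proof of Theorem 2.2.** We begin with existence. Once the representation is available, the argument is the static optimization used in [3].

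Under $\hat\mu$ we have $1/\eta_t=\hat{\mathcal E}(M_th)$. Thus $X_T^e$ is a constant multiple of $\hat{\mathcal E}(h/(1-\gamma'))$, and $u_i^e(t)$ is a bounded deterministic function times $\hat{\mathcal E}(M_th/(1-\gamma_i))$. The left side of (2.6) is a nonzero combination of negative powers of $\lambda$ with nonnegative coefficients. So (2.6) has a unique solution.

Let $F$ be the variable inside the expectation in (2.6). Its $n$th chaos component under $\hat\mu$ has norm at most $K^{n+1}/\sqrt{n!}$ for some constant $K$. By Theorem 3.5 and (3.2), $F=x+\hat\delta(\psi)$ with $\psi$ adapted. The strategies $(u_i^e,\psi/N)$ therefore produce the terminal state $X_T^e$.

Suppose player $i$ deviates to $(u_i,\psi_i)$, with resulting state $X_T\ge0$. Concavity and (2.5) give

$$\frac{b_i}{\gamma'}\big(X_T^{\gamma'}-(X_T^e)^{\gamma'}\big)\le\lambda b_ie^{-rT}\eta_T\,(X_T-X_T^e),$$

$$\frac{c_i}{\gamma_i}\big(u_i^{\gamma_i}-(u_i^e)^{\gamma_i}\big)\le\lambda b_ie^{-rt}a_i\eta_t\,(u_i-u_i^e).$$

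The second inequality also holds when $c_i=0$, since then $u_i^e=0$. The gain from the deviation is thus at most

$$\lambda b_i\,E_{\hat\mu}\left\{e^{-rT}(X_T-X_T^e)+\int_0^Te^{-rt}a_i(u_i-u_i^e)\,dt\right\},$$

which is zero by (2.3). So the profile is an equilibrium.

The remaining assertions rest on the following lemma.

LEMMA 4.1. *Let $G$ be any modulator such that $\mathcal E(g)$ is representable for a dense set of $g\in\mathcal H$, and let $c_1=\dots=c_N=0$. In any Nash equilibrium, for every $i$,*

$$e^{-rT}X_T=x\,\hat{\mathcal E}\big(h/(1-\gamma_i')\big),\tag{4.1}$$

*and $\mathcal E(h/(1-\gamma_i'))$ is representable.*

*Proof:* Every $u_j$ vanishes, since otherwise player $j$ gains by setting it to zero. Hence $F=e^{-rT}X_T$ equals $x+\hat\delta(\sum_j\psi_j)$. Write $\gamma=\gamma_i'$. By Hölder's inequality,

$$E_\mu\{F^\gamma\}=E_{\hat\mu}\{F^\gamma\hat{\mathcal E}(h)\}\le x^\gamma\exp\left(\frac{\gamma|h|^2}{2(1-\gamma)}\right),\tag{4.2}$$

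with equality only if (4.1) holds.

For $g$ in the dense set, player $i$ can change $\psi_i$ so that $F$ becomes $x\hat{\mathcal E}(g)$. We have

$$E_\mu\{(x\hat{\mathcal E}(g))^\gamma\}=x^\gamma\exp\big(\gamma\langle g,h\rangle-\tfrac12\gamma(1-\gamma)|g|^2\big).$$

As $g\to h/(1-\gamma)$, this tends to the right side of (4.2). Equality must therefore hold in (4.2). The last assertion follows because $(\hat G,\hat\mu)$ and $(G,\mu)$ have the same law. $\square$

If $\rho<1/\sqrt2$, every Wick exponential is representable by Theorem 3.5 and (3.2). For $h\neq0$, (4.1) then forces the $\gamma_i'$ to agree. This completes part (i).

For part (ii) we first smooth an fBm with $H=1/4$ without increasing $\rho$. We then join infinitely many such pieces.

*Step 1: the rough process.* Let $B$ be an fBm on $[0,1]$ with $H=1/4$, and let $\mathcal K$ and $\mathcal K_\tau^\pm$ be its Gaussian spaces. The Wiener integral identifies $\mathcal K$ with the Sobolev space $W^{1/4,2}(0,1)$, with an equivalent norm [11, Lemma 1 and Corollary 2]. In particular, $\mathcal K\otimes\mathcal K$ is continuously embedded in $L^2((0,1)^2)$, and $B_1\otimes B_1$ is the constant function $1$.

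For a Hilbert space $V$ and $0<\beta<1/2$, the squared norm of $y\in V\otimes W^{\beta,2}$ is equivalent to

$$\int|y(t)|_V^2\,dt+\iint\frac{|y(t)-y(s)|_V^2}{|t-s|^{1+2\beta}}\,ds\,dt,\tag{4.3}$$

with constants independent of $V$. For $V=\mathcal K$, $\beta=1/4$ and $y(t)=B_t$, the second integrand is $|t-s|^{-1}$. This gives the obstruction of [6]:

$$1_{\{s<t\}}\notin\mathcal K\otimes\mathcal K.\tag{4.4}$$

*Step 2: smoothing.* For $\Lambda\ge1$ put $\nu_j=100^j\Lambda$, $j\ge0$. Let $p$ be the density of the sum of independent exponential variables with rates $\nu_0,\nu_1,\dots$. Its Fourier transform $\prod_j(1+i\omega/\nu_j)^{-1}$ decays faster than any power. So $p\in C^\infty(\mathbb R)$, and $p=0$ on $(-\infty,0]$. Define

$$Y_t=\int_0^1p(t-u)\,dB_u=\int_0^tp'(t-u)B_u\,du,\qquad \mathcal K_{\Lambda,\tau}^+=\overline{\operatorname{span}}\{Y_s:\tau<s<1\}.$$

The paths of $Y$ are smooth, and all their $C^k$ norms are square integrable.

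LEMMA 4.2. *We have $\overline{\operatorname{span}}\{Y_s:0<s<\tau\}=\mathcal K_\tau^-$ and $\mathcal K_{\Lambda,\tau}^+\supset\mathcal K_\tau^+$. Moreover, if $0<\epsilon<\tau<1$ and $\Lambda\epsilon\ge2$, then*

$$\|f\|_{L^2(0,\tau-\epsilon)}\le4e^{-\Lambda\epsilon}\|f\|_{L^2(0,1)}\qquad\text{for all }f\in\mathcal K^+_{\Lambda,\tau}.\tag{4.5}$$

*Proof:* The function $p_k=\prod_{j<k}(1+\nu_j^{-1}\partial)p$ is the density of the sum with its first $k$ terms omitted. These densities converge weakly to the point mass at zero. The variable $\int p_k(s-w)\,dB_w$ is a linear combination of $Y$ and its derivatives at $s$. Integrating over $s\in(u,v)$ shows that

$$\int_0^1\big(p_k(v-w)-p_k(u-w)\big)B_w\,dw$$

lies in the closed span of $\{Y_s:u<s<v\}$. So does its limit $B_v-B_u$. Since $Y_s\in\mathcal K_s^-$, the first two assertions follow.

In $L^2(-\infty,\tau)$ consider the unit vectors $e_j(u)=\sqrt{2\nu_j}\,e^{\nu_j(u-\tau)}$. Their inner products are positive and at most $2\cdot10^{-|i-j|}$, so their Gram matrix lies between $\frac59I$ and $\frac{13}9I$. Also $e_j(u-\epsilon)=e^{-\nu_j\epsilon}e_j(u)$. Every $f$ in their closed span therefore satisfies

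$$\|f\|_{L^2(-\infty,\tau-\epsilon)}\le2e^{-\Lambda\epsilon}\|f\|_{L^2(-\infty,\tau)}.$$

As $2e^{-\Lambda\epsilon}\le\frac12$, the left side is at most $4e^{-\Lambda\epsilon}\|f\|_{L^2(\tau-\epsilon,\tau)}$.

The densities of the finite partial sums converge to $p$ in $L^2$, by Plancherel's theorem. On $(0,\infty)$ they are linear combinations of the functions $e^{-\nu_ju}$. Thus for $s\ge\tau$, the restriction of $p(s-\cdot)$ to $(-\infty,\tau)$ lies in the closed span of the $e_j$. This proves (4.5) for linear combinations of the $Y_s$ with $s>\tau$, and the inequality passes to limits in $\mathcal K$. $\square$

Let $\mathcal M_\Lambda$ be the closed span of the spaces $\mathcal K_\tau^-\otimes\mathcal K^+_{\Lambda,\tau}$, $0\le\tau\le1$. With $\inf\emptyset=\infty$, put

$$R(\Lambda)=\inf\{|g|:g\in\mathcal M_\Lambda,\ \operatorname{sym}g=B_1\otimes B_1\}.$$

LEMMA 4.3. *$R(\Lambda)\to\infty$ as $\Lambda\to\infty$.*

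*Proof:* Let $g$ be a finite sum of elementary tensors from the generating spaces. For almost every $s>\tau$, the function $g(s,\cdot)$ lies in $\mathcal K^+_{\Lambda,\tau}$, because only terms with time index larger than $\tau$ contribute. Under the conditions of (4.5) we obtain

$$\|g\|_{L^2((\tau,1)\times(0,\tau-\epsilon))}\le4e^{-\Lambda\epsilon}\|g\|_{L^2((0,1)^2)}.$$

This extends to all of $\mathcal M_\Lambda$.

Suppose $R$ were bounded along a sequence $\Lambda\to\infty$. Then a weak limit would give $g\in\mathcal K\otimes\mathcal K$ that vanishes on $\{s>t\}$ and satisfies $g(s,t)+g(t,s)=2$. So $g=2\cdot1_{\{s<t\}}$, contrary to (4.4). $\square$

*Step 3: the modulator.* For $n\ge1$ choose $\Lambda_n$ with $R(\Lambda_n)\ge8^n$. Let $B^n$ be independent copies of $B$, with Gaussian spaces $\mathcal K^n$, and let $Y^n$ be the smoothing of $B^n$ with parameter $\Lambda_n$. Let $\xi$ be an independent standard normal variable.

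Put $s_n=T(1-2^{-n})$, and let $\ell_n$ be the increasing affine map of $[s_{n-1},s_n]$ onto $[0,1]$. Fix $\chi\in C^\infty(\mathbb R)$, positive on $(0,1)$ and zero elsewhere. Define

$$Z_t=\xi+\sum_{n\ge1}\epsilon_n\,\chi(\ell_n(t))\,Y^n_{\ell_n(t)},\qquad h=\xi+\sum_{n\ge1}2^{-n}B_1^n .$$

The $n$th term of $Z$ is taken to be zero outside $[s_{n-1},s_n]$. We choose $\epsilon_n>0$ so small that the $C^n[0,T]$ norm of this term has $L^2(\mu)$ norm at most $2^{-n}$. The series then converges in every $C^k[0,T]$, almost surely and in mean square. The function $d(t)=\langle h,Z_t\rangle$ is smooth and at least $3/4$. Set

$$G_t=C\int_0^t\frac{Z_s}{d(s)}\,ds.$$

The paths and the covariance of $G$ are $C^\infty$, and $\langle h,G_t\rangle=Ct$.

Note that $Z_0=Z_T=\xi$. For $0<t<T$ with $t\in[s_{n-1},s_n]$ and $\tau=\ell_n(t)$, Lemma 4.2 gives

$$\mathcal H_t^-=\mathbb R\xi\oplus\bigoplus_{l<n}\mathcal K^l\oplus\mathcal K^-_\tau,\qquad \mathcal H_t^+=\mathbb R\xi\oplus\mathcal K^+_{\Lambda_n,\tau}\oplus\bigoplus_{l>n}\mathcal K^l,\tag{4.6}$$

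where the spaces indexed by $\tau$ are taken inside $\mathcal K^n$. In particular $h\in\mathcal H$. By (4.6), $(I-M_t)Q_t$ vanishes on the orthogonal complement of $\mathcal K^n$. Since $\mathcal K^+_{\Lambda_n,\tau}\supset\mathcal K_\tau^+$, Lemma 7.1 yields

$$\rho(G)\le\rho(B)\le1/\sqrt2.\tag{4.7}$$

*Step 4: there is no equilibrium.* We claim that no variable whose second chaos component is a nonzero multiple of $I_2(h\otimes h)$ is representable. Otherwise, the first chaos component of the integrand would give, by (2.2) and (3.1), an element

$$g\in\overline{\operatorname{span}}\ \bigcup_t\mathcal H_t^-\otimes\mathcal H_t^+\qquad\text{with}\qquad\operatorname{sym}g=h\otimes h.$$

By (4.6), the orthogonal projection of $g$ onto $\mathcal K^n\otimes\mathcal K^n$ lies in $\mathcal M_{\Lambda_n}$. Its symmetrization is $4^{-n}B_1^n\otimes B_1^n$. Hence $|g|\ge4^{-n}R(\Lambda_n)\ge2^n$ for all $n$, which is impossible.

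It follows that $\kappa_2=\infty$. Theorem 3.5 and (4.7) then give $\rho(G)=1/\sqrt2$. It also follows that $\mathcal E(qh)$ is not representable for any $q\ne0$.

It remains to check the hypothesis of Lemma 4.1. For a continuous function $f$ put $g_t=\int_0^tf(s)G_s'\,ds$. The endpoints $g_T$ are dense in $\mathcal H$. We have $g_t\in\mathcal H_t^-$ and $g_t'\in\mathcal H_t^+$ for $t<T$, and

$$\delta\big(\mathcal E(g_t)\otimes g_t'\big)=\mathcal E(g_t)\big(g_t'-\langle g_t,g_t'\rangle\big)=\frac d{dt}\mathcal E(g_t).$$

The Bochner integral $\psi=\int_0^T\mathcal E(g_t)\otimes g_t'\,dt$ therefore lies in $\mathcal A$, and $\delta(\psi)=\mathcal E(g_T)-1$ because $\delta$ is closed. By Lemma 4.1, an equilibrium would make $\mathcal E(h/(1-\gamma_1'))$ representable. This contradiction proves Theorem 2.2. $\square$

**5. Limits of the Itô Representation for Arbitrary Gaussian Processes.** Theorem 5.4 of [3] states that every square integrable functional of a Gaussian process is representable. With adapted integrands defined by (2.2), the next theorem gives the exact range of this statement.

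THEOREM 5.1. *Let $G$ be a modulator.*

*(i) For $n\ge2$ we have $\kappa_n\ge n^{-1/2}(1-\rho^2)^{-(n-1)/2}$, the right side being infinite if $\rho=1$.*

*(ii) Every $F\in L^2(\mu)$ is representable if and only if $\rho=0$.*

*(iii) For fBm with $1/2<H<3/4$, the exponential rate in (i) is exact: for $n\ge2$,*

$$n^{-1/2}(\sin\pi H)^{-(n-1)}\le\kappa_n\le K_H\,n^{3/2}(\sin\pi H)^{-n}.$$

When $\mathcal H_t^-$ and $\mathcal H_t^+$ are complementary for all $t$, the condition $\rho=0$ says that $G$ is a martingale. In that case the necessity in (ii) corresponds to [5, Theorem 3.4]. The idea of testing on high tensor powers also comes from [4, 5]. Without complementarity the martingale condition is no longer necessary, as integrated Brownian motion shows.

*Proof:* Let $k\in Q_t\mathcal H$ be a unit vector. For $\psi\in\mathcal A$, the variable $\langle\psi,k\rangle$ is $\mathcal F_t$-measurable. Indeed, a generator in (2.2) with time $s\ge t$ contributes zero, and one with $s<t$ contributes an $\mathcal F_t$-measurable variable.

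Let $e_n=I_n(k^{\otimes n})/\sqrt{n!}$, which has norm one. For $\psi\in\mathcal A\cap\operatorname{Dom}\delta$, duality and conditioning on $\mathcal F_t$ give

$$|E\{e_n\delta(\psi)\}|=\frac n{\sqrt{n!}}\Big|E\big\{I_{n-1}\big((M_tk)^{\otimes(n-1)}\big)\langle\psi,k\rangle\big\}\Big|\le\sqrt n\,|M_tk|^{n-1}\|\psi\|.\tag{5.1}$$

The infimum of $|M_tk|^2$ over $t$ and $k$ is $1-\rho^2$. Applying (5.1) to a representation of $e_n$ proves (i).

If $\rho>0$, choose $t$ and $k$ with $|M_tk|<1$. A representation of $\sum_{n\ge1}e_n/n$ would give $1/n\le\sqrt n\,|M_tk|^{n-1}\|\psi\|$ for all $n$, which is impossible. Together with Theorem 3.5 this proves (ii). Part (iii) follows from (i) and Lemmas 7.1 and 7.2. $\square$

**6. Conclusion.** For a general Gaussian modulator, the game and the representation theorem have different limits. Representation of every square integrable claim requires $\rho=0$. The game with power utilities needs only Wick exponentials, and these are representable throughout the range $\rho<1/\sqrt2$. At the endpoint an equilibrium can fail to exist, even for a smooth modulator with constant drift.

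The example concerns exact equilibria in the square integrable class of [3, Section 5]. We make no claim about extended integrals such as those of [5, 6]. We have also not determined whether the rate in Theorem 5.1(i) is exact for every modulator with $\rho<1/\sqrt2$.

**7. Appendix.**

LEMMA 7.1. *For fBm with $0<H<1$, every correlation between an element of $\mathcal H_t^-$ and an element of $\mathcal H_t^+$ is at most $|\cos\pi H|$ in absolute value. Thus $\rho\le|\cos\pi H|$. Equality holds when $H>1/2$.*

*Proof:* Put $\alpha=1-2H$. The covariance of the Wiener integrals of test functions $f,g$ is a constant times $\int|\omega|^\alpha\hat f\,\overline{\hat g}\,d\omega$, where hats now denote Fourier transforms. Test functions supported in $(0,t)$ and in $(t,T)$ are dense in $\mathcal H_t^-$ and $\mathcal H_t^+$, respectively [11].

Let $g$ be supported in $(0,t)$ and $f$ in $(t,T)$. The multiplier $(i\omega)^\alpha$ gives the left-sided Liouville derivative of $f$, or its fractional integral if $\alpha<0$. This function vanishes to the left of $t$, so $\int(i\omega)^\alpha\hat f\,\overline{\hat g}\,d\omega=0$. Moreover,

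$$\big||\omega|^\alpha-\cos(\pi\alpha/2)(i\omega)^\alpha\big|=|\cos\pi H|\,|\omega|^\alpha .$$

The Cauchy–Schwarz inequality gives the upper bound. In particular $\mathcal H_t^-\cap\mathcal H_t^+=\{0\}$.

For $H>1/2$ take $t=T/2$ and the function $|u-t|^{-H}1_{\{|u-t|>\epsilon\}}$, restricted to either side of $t$. The covariance kernel is proportional to $|u-v|^{2H-2}$. By homogeneity, the covariance and both variances are asymptotic to multiples of $\log(1/\epsilon)$ as $\epsilon\to0$. The correlation tends to

$$\frac{\int_0^\infty u^{-H}(1+u)^{2H-2}\,du}{\int_0^\infty u^{-H}|1-u|^{2H-2}\,du}=\frac{\Gamma(H)\Gamma(1-H)}{2\,\Gamma(2H-1)\Gamma(2-2H)}=-\cos\pi H.\qquad\square$$

LEMMA 7.2. *For fBm with $1/2<H<3/4$, we have $\kappa_n\le K_Hn^{3/2}(\sin\pi H)^{-n}$.*

*Proof:* Let $n\ge2$, $q=1/\sin\pi H$ and $\beta=H-\frac12$. Constants $K$ depend only on $H$ and $T$, and by self-similarity $\kappa_n$ does not depend on $T$. By Lemma 7.1, the operator $P_t$ of Section 3 is multiplication by $1_{[0,t]}$, and $\|P_t\|\le q$.

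The dual $V$ of $\mathcal H$ under the $L^2$ pairing is $W^{\beta,2}(0,T)$, with an equivalent norm [11]. We give $V$ the dual norm. Multiplication by an indicator function then has the same norm on $V^{\otimes n}$ as on $\mathcal H^{\otimes n}$. By Lemma 3.3 and weak compactness, multiplication by $1_{\{s<t\}}$ is bounded on $V\otimes V$. On $V$-valued functions this is the map $y(t)\mapsto P_ty(t)$.

The identity

$$(P_t-P_s)y(s)=P_ty(t)-P_sy(s)-P_t\big(y(t)-y(s)\big)$$

and (4.3) now give

$$\iint\frac{|(P_t-P_s)y(s)|^2}{|t-s|^{1+2\beta}}\,ds\,dt\le K|y|^2.\tag{7.1}$$

This remains true, with the same constant, after tensoring with any Hilbert space. For $z\in V^{\otimes(n-1)}$, telescoping gives

$$\big|\big(P_t^{\otimes(n-1)}-P_s^{\otimes(n-1)}\big)z\big|\le q^{n-2}\sum_{j=1}^{n-1}|(P_t-P_s)_jz|,$$

where the subscript indicates the factor acted on. With (4.3) and (7.1), it follows that $y(t)\mapsto P_t^{\otimes(n-1)}y(t)$ has norm at most $Knq^n$ on $V^{\otimes n}$. Hence the operator $W$ of multiplication by $1_{\{t_1,\dots,t_{n-1}<t_n\}}$ has norm at most $Knq^n$ on $\mathcal H^{\otimes n}$.

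For symmetric $f\in L^2([0,T]^n)$, the kernel $g=nWf$ satisfies $\operatorname{sym}g=f$. It is an $L^2$ limit of linear combinations of indicators of boxes, each contained in some $[0,t]^{n-1}\times[t,T]$. Since $L^2([0,T]^n)$ is continuously embedded in $\mathcal H^{\otimes n}$, the integrand $(I_{n-1}\otimes I)g$ is adapted. By density, both properties extend to all symmetric $f\in\mathcal H^{\otimes n}$. Therefore $\kappa_n\le\sqrt n\,\|W\|\le Kn^{3/2}q^n$. $\square$
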